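# Test Accuracy of Deep Quantum Data Re-uploading Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a quantum circuit uploads many noisy features into few qubits, the expected state of each class approaches the maximally mixed state. This has been taken to mean that deep re-uploading classifiers guess at random. Such classifiers, however, decide by the sign of an expectation value, and the mean of that value does not determine its typical sign. We ask how accurate they can remain after the collapse, when each feature is uploaded once and no qubit is idle. On Gaussian data, accuracy is forced to chance if and only if there are at most two qubits. With $O(\log D)$ qubits, at any depth and for any distribution of $D$ features, the model can imitate every linear classifier of its encoded rotations that has inverse-polynomial margin, using polynomially many shots. For Gaussian classes with per-feature separation $\gamma$, the width needed for test error $\epsilon$ is $\Theta(\log\frac1{\gamma\epsilon})$ at every sufficiently large depth, for shot budgets ranging from polynomial to exponential.

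## 1 Introduction

Quantum machine learning on classical data begins by writing features into a quantum state. Data re-uploading (Pérez-Salinas et al., 2020) alternates feature-dependent rotations with trainable gates, so that $N$ qubits and $L$ encoding layers accept $D=3NL$ features.

Depth has a known cost. Li et al. (2022) showed that independent Gaussian features drive the expected state to the maximally mixed state. Wang, Tao and Wu (2025) extended this to arbitrary trainable gates between the layers. Their prediction error approaches $1/2$ once $L$ is a large multiple of $N$, that is, once $N\ll\sqrt D$. They conclude that narrow models cannot classify high-dimensional data.

That prediction error is the failure probability of a single measurement. The decision rule in their Sec. 2.3 is different: it selects the class with the larger expectation value. Both quantities approach $1/2$ in their experiments (their App. G.3), but a random variable with mean zero can be positive almost always. This leaves a question: **what test accuracy is possible when the expected states of both classes are essentially maximally mixed?**

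### 1.1 Contributions

We work with one upload per feature and with every qubit rotated by data in every layer. This is exactly the setting of Theorem 3.1 of Wang et al.

Our main result is a simulation theorem. Take any bounded-degree multilinear polynomial with $M$ terms in the entries of the encoded rotations after the first layer. A circuit of width $O(\log M)$ reproduces it, up to a positive scale, on almost all inputs. No assumption on the depth or the data distribution is needed. The circuit stores information in whether groups of qubits are entangled with the rest, which encoding layers cannot change. A small set of exceptional inputs cancels the mean.

We then prove that logarithmic width is necessary, in terms of both the target error and the class separation. We also find the exact range in which random guessing is unavoidable: one or two qubits.

### 1.2 Related Work

**Concentration and Accuracy.** The bounds of Li et al. (2022) and Wang et al. (2025) concern first moments, and their evidence about accuracy is numerical. Casas et al. (2024) relate accuracy to moments of the class margin. Xu et al. (2026) derive accuracy limits on parity tasks from symmetries of fixed Clifford entanglers. We know of no earlier construction of an accurate classifier in the collapsed regime.

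**Data Re-uploading.** Universality results for narrow circuits upload each feature many times, with or without trainable input weights (Pérez-Salinas et al., 2020; Liu & Pira, 2026). We use neither repetitions nor input weights.

**Random Local Unitaries.** Entanglement can persist in every member of an ensemble while vanishing from the average state (Lo Franco & Compagno, 2016). Randomized measurements recover it by combining many local bases (Elben et al., 2023). Our classifier gets only one local basis per input.

**Techniques.** The construction uses the state independence of two-time qubit correlations (Fritz, 2010), set systems with small intersections (Nisan & Wigderson, 1994), and the failure of anticoncentration for product states (see Dalzell et al., 2022). Our entropy argument follows the potential methods of Aharonov et al. (1996) and Braverman et al. (2014), with strong data processing in the spirit of Hadar et al. (2019).

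## 2 Preliminaries

### 2.1 Data Re-uploading

In layer $l$, qubit $n$ receives the gate $g_{l,n}=R_z(x_{l,n,3})R_y(x_{l,n,2})R_z(x_{l,n,1})$. Put $R_l=\bigotimes_n g_{l,n}$. The parameters $\theta=(U_1,\dots,U_L)$ are arbitrary $N$-qubit unitaries. The state and output are
$$|\psi(x)\rangle=U_LR_L\cdots U_1R_1|0^N\rangle,\qquad z(x)=\langle\psi(x)|Z_1|\psi(x)\rangle .$$
A *balanced reflection* is a traceless Hermitian unitary. By changing $U_L$, we may replace $Z_1$ by any balanced reflection.

The state depends on $g_{l,n}$ only through its rotation matrix
$$G^{ab}_{l,n}=\tfrac12\operatorname{Tr}[a\,g_{l,n}\,b\,g_{l,n}^\dagger],\qquad a,b\in\{X,Y,Z\}.$$
For example, $G^{ZZ}=\cos x_2$ and $G^{XZ}=\sin x_2\cos x_3$.

An *$(M,k)$-score* is a linear combination $f(x)$ of $M$ monomials, with absolute coefficients summing to at most $1$. Each monomial is a product of at most $k$ entries $G^{ab}_{l,n}$ from distinct gates with $l\ge2$. The empty product is allowed. We exclude the first layer because no trainable gate precedes it.

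### 2.2 Prediction Error and Test Error

Labels are $y=\pm1$. Let $\mathrm{Err}_S$ be the error probability of the majority vote over $S$ measurements of $Z_1$ on the same input. Let $\mathrm{Err}_\infty$ be that of $\operatorname{sign}z(x)$. Ties are broken by a fair coin. The prediction error of Wang et al. is $\mathrm{Err}_1=(1-\mathbb E[yz])/2$, while test accuracy is $1-\mathrm{Err}_\infty$.

In the *Gaussian task*, $y$ is uniform and, given $y$, the features are independent $\mathcal N(y\gamma,\sigma^2)$ variables, with $0<\gamma\le\pi/4$. Constants may depend on $\sigma>0$. Theorem 3.1 of Wang et al., applied to each class, gives for all $\theta$
$$|\mathrm{Err}_1-\tfrac12|\le\epsilon\quad\text{when}\quad L\ge\sigma^{-2}\big[(N+2)\ln2+2\ln(1/\epsilon)\big].\tag{1}$$

## 3 Main Results

Subsec. 3.1 gives the construction. Subsecs. 3.2 and 3.3 examine the roles of width and shots, and Subsec. 3.4 combines the results. Proofs are in the appendices.

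### 3.1 Independence of the Number of Encoding Layers

Rotate $m$ qubits by independent random gates and consider the observable $2^m|0^m\rangle\langle0^m|$. Its expectation value has mean $1$ for every state. If the qubits are nearly maximally entangled with an environment, the value is almost always close to $1$. If they are in a product state, it is almost always exponentially small. The observable therefore reads a bit that no encoding layer can erase.

We write such bits with small amplitude, conditioned on a qubit just before and just after its encoding gate. The probability that both bits are written reveals an entry of the rotation matrix. Overlapping groups of qubits supply exponentially many distinguishable records.

**Theorem 3.1.** *For each $k\ge1$ there is a constant $C_k$ with the following property. Let $f$ be an $(M,k)$-score, let $0<\delta<1$, and suppose $N\ge C_k\ln(2M/\delta)$. At any depth $L$, there are a scale $\lambda\ge(\delta/2M)^{C_k}$ and a distribution over $\theta$ such that, for every input $x$,*
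$$\Pr_\theta\big[\,|z(x)/\lambda-f(x)|>\delta\,\big]\le\delta .$$
*Consequently, for every distribution of $(x,y)$, some fixed $\theta$ satisfies, for all $S\le\infty$,*
$$\mathrm{Err}_S\le\Pr[yf(x)\le2\delta]+\delta+e^{-S\lambda^2\delta^2/2}.\tag{2}$$

A linear score has $M\le3D+1$. Inverse-polynomial margin therefore requires only $O(\log D)$ qubits and $\mathrm{poly}(D)$ shots. The coefficients of $f$ enter only the last gate, so $f$ can be fitted classically and then compiled.

### 3.2 Dependence on the Number of Qubits

The construction relies on a skewed output distribution. Width limits the possible skew, and two qubits allow none in the deep limit.

**Theorem 3.2.** *There is $\kappa_0=\kappa_0(\sigma)\in(0,1)$ such that the following hold for the Gaussian task, with $\rho_L=(1-\kappa_0^N)^L$.*

1. *For all $\theta$ and $S\le\infty$, $\mathrm{Err}_S\ge\frac12\,4^{-N}(1-\rho_L)$.*
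2. *If $N\le2$, then $|\mathrm{Err}_S-\frac12|\le\rho_L/2$ for all $\theta$ and $S\le\infty$.*
3. *There is $c(\gamma,\sigma)>0$ such that, for all $N\ge3$ and $L\ge2$, some $\theta$ has $\mathrm{Err}_\infty\le\frac12-c(\gamma,\sigma)$.*

*Parts 1 and 2 hold for arbitrary class means and arbitrary variances of at least $\sigma^2$.*

### 3.3 Dependence on the Number of Shots

When $\gamma$ is small, evidence must be gathered from many features. Additional shots do very little to help a narrow circuit gather it.

**Theorem 3.3.** *For the Gaussian task, at any depth and for any $\theta$, every decision rule that uses $S$ copies of $|\psi(x)\rangle$ has error at least*
$$\tfrac12-C\gamma\sqrt{2^N\ln(2S/\gamma)}.$$

### 3.4 Bounds on the Required Width

**Corollary 3.4.** *There is $C=C(\sigma)$ such that the following holds. Suppose $0<\epsilon\le1/4$,*
$$L\ge C\gamma^{-2}\ln(1/\epsilon)\qquad\text{and}\qquad(\gamma\epsilon)^{-C}\le S\le e^{C/(\gamma\epsilon)}.$$
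*Then the least $N$ for which some $\theta$ achieves $\mathrm{Err}_S\le\epsilon$ on the Gaussian task is $\Theta(\log\frac1{\gamma\epsilon})$. The implied constants do not depend on $L$ or $S$.*

The upper bound also holds for $S=\infty$. Thus, for fixed $\gamma$ and $L\to\infty$, the best $\mathrm{Err}_\infty$ is $2^{-\Theta(N)}$, although $\mathrm{Err}_1\to1/2$ by (1).

## 4 Examples

Both examples are analytic. No simulations were run.

### 4.1 Three Qubits

**Setup:** Let $\vec s_i=(X_i,Y_i,Z_i)$ and
$$O=\tfrac13(\vec s_1\cdot\vec s_2+\vec s_1\cdot\vec s_3+\vec s_2\cdot\vec s_3).$$
This operator is $+1$ on the four-dimensional spin-$3/2$ subspace and $-1$ on its complement, so it is a balanced reflection. We measure it after independent Haar-random rotations of the qubits.

**Results:** A product state gives $\langle O\rangle=(|n_1+n_2+n_3|^2-3)/6$, where the $n_i$ are independent uniform unit vectors. The length $s=|n_1+n_2|$ has density $s/2$ on $[0,2]$. Given $s$, the squared length of the total is uniform on $[(s-1)^2,(s+1)^2]$. Hence
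$$\Pr[\langle O\rangle>0]=\int_{\sqrt3-1}^2\frac{(s+1)^2-3}{8}\,ds=\frac{\sqrt3}4\approx0.433.\tag{3}$$
A singlet on the first two qubits gives $\langle O\rangle=-(1+2\cos\phi)/3$. Here the relative rotation angle $\phi\in[0,\pi]$ has density $(1-\cos\phi)/\pi$. Hence
$$\Pr[\langle O\rangle>0]=\frac13+\frac{\sqrt3}{2\pi}\approx0.609.\tag{4}$$
Both ensembles average to exactly $I/8$, yet the sign of $\langle O\rangle$ distinguishes them with accuracy $58.8\%$.

### 4.2 The Divergence Dataset

**Data:** Sec. 4.1 of Wang et al. uses independent Gaussian features of variance $0.8$. Feature $d$ has mean $\frac\pi8(d\bmod8)$ in one class, shifted by $\pi$ in the other.

**Results:** One gate in every eight has a middle angle with index $d\equiv0\pmod 8$. For such gates, $\mathbb E[G^{ZZ}\mid y]=ye^{-0.4}$. If $f$ averages $M$ of these entries, Hoeffding's inequality gives $\Pr[yf\le1/3]\le e^{-M/18}$. By (2), $O(\log(1/\epsilon))$ qubits achieve test error $\epsilon$ on this dataset at every sufficiently large depth.

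## 5 Discussion

A maximally mixed expected state rules out prediction from one shot. It does not rule out high test accuracy, for which logarithmic width is enough.

Three limitations remain. First, the constant in Theorem 3.1 is large, and the construction uses the general gates allowed by the theory of Wang et al. rather than their experimental ansatz. Second, we do not claim that gradient descent finds these gates, so our results are consistent with their experiments. Third, the lower bound in terms of $\gamma$ needs a finite shot budget, although an exponential one is allowed. We have not proved it for exact expectation values. Theorem 3.2 has no such restriction.

## Impact Statement

This work is theoretical. It indicates that a quantum classifier should not be rejected solely because its class-averaged states are indistinguishable.

# Appendix

Throughout, $W=\bigotimes_nW_n$ denotes independent Haar-random single-qubit gates. We use the following standard fact. If $v$ is a uniform unit vector in $\mathbb C^d$ and $\Pi$ is a projector of rank $pd$, then
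$$\mathbb E\|\Pi v\|^2=p,\qquad\operatorname{Var}\|\Pi v\|^2=\frac{p(1-p)}{d+1}.\tag{5}$$

## A Proof of Independence of the Number of Encoding Layers

Fix an input $x$ and put $K=2k$. None of the choices below depends on $x$.

### A.1 Scores as Sums over Histories

Call the position just after $R_l$ *slot $l$*. A *probe* consists of a slot, a qubit and a projector on that qubit, possibly $0$ or $I$. A *history* $t$ is a time-ordered list of $K$ probes. Its weight $p_t\in[0,1]$ is the squared norm of the vector obtained by setting all $U_l=I$ and inserting these projectors.

**Lemma A.1.** *Every $(M,k)$-score can be written as $f=\sum_tc_tp_t$, using at most $4^kM$ histories, with $|c_t|\le1$ and $\sum_tc_t=0$.*

*Proof.* For a factor $G^{ab}$ belonging to a gate $g$, insert $\Pi_s=(I+sb)/2$ immediately before $g$ and $\Pi'_{s'}=(I+s'a)/2$ immediately after it. For every single-qubit operator $\rho$,
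$$\sum_{s,s'=\pm1}ss'\operatorname{Tr}[\Pi'_{s'}g\Pi_s\rho\Pi_sg^\dagger]=\sum_ss\operatorname{Tr}[\Pi_s\rho]\operatorname{Tr}[ag\Pi_sg^\dagger]=G^{ab}\operatorname{Tr}\rho .$$
The qubits evolve independently and all other operations preserve trace. A monomial of degree $i\ge1$ is therefore a signed sum of $4^i$ weights, and the signs sum to zero. Pad each history to length $K$ with identity projectors. The constant monomial is the weight of an all-$I$ history minus that of an all-$0$ history. ∎

Regard probes in different histories as distinct. Let $J\le K4^kM$ be their number, and let $\Pi_j$ be the projector of probe $j$.

### A.2 The Circuit

Set
$$\eta=\frac{\delta^2}{24J^2},\qquad\tau=\frac{\eta}{J^{K+1}}.$$
Choose $m=O_k(\ln(2M/\delta))$ such that
$$m\ge4K,\qquad m>64K^2\ln J,\qquad3\tau^{-K}(8/9)^{m/4}+K2^{-m/2}\le\eta.\tag{6}$$

Reserve $2K$ disjoint *banks* of qubits. Each bank contains $m$ groups of $8K$ record qubits, $m$ environment qubits and one switch qubit. All of these still receive their encoding gates and may themselves be probed. A history probes at most $K$ qubits, so we can assign its probes to $K$ distinct banks containing none of those qubits.

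For each probe $j$, choose a set $F_j$ consisting of one record qubit from each group of its bank, such that
$$|F_j\cap F_{j'}|\le m/(4K)\qquad(j\ne j').\tag{7}$$
Under independent uniform choices, a given pair violates (7) with probability at most $e^{-m/(32K^2)}$, by Hoeffding's inequality. By (6) and a union bound, a valid choice exists.

Let the $Q_j$ be independent Haar unitaries, with $Q_j$ acting on $F_j$ and the environment of its bank. Define
$$B_j=|1\rangle\langle0|_{\rm switch}\otimes Q_j+|0\rangle\langle1|_{\rm switch}\otimes Q_j^\dagger,\qquad A_j=\Pi_j\otimes B_j .$$
Then $A_j$ is Hermitian and $\|A_j\|\le1$. Apply $e^{i\tau A_j}$ in the slot of each probe $j$, respecting the order within every history. Let $\Phi$ be the state after slot $L$, and finally apply $W$.

For a history $t$, let $F_t=\bigcup_{j\in t}F_j$, a set of $Km$ qubits. Define an observable and a random seminorm by
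$$\omega_t=2^{Km}|0\rangle\langle0|_{F_t},\qquad\|\phi\|_t=\langle\phi|W^\dagger\omega_tW|\phi\rangle^{1/2}.$$

### A.3 Isolating One History

**Lemma A.2.** *Let $\phi$ be independent of $W$. If $r\ge0$ qubits of $F_t$ each factor out of $\phi$ as a pure state, then $\mathbb E_W\|\phi\|_t\le(8/9)^{r/2}\|\phi\|$.*

*Proof.* Each such qubit contributes an independent factor $\sqrt{2u}$ with $u$ uniform on $[0,1]$. Its mean is $\sqrt{8/9}$. Averaging over $W$ maximally mixes the other qubits of $F_t$, so the remaining factor has second moment $\|\phi\|^2$. Apply Cauchy–Schwarz to that factor. ∎

**Lemma A.3.** *The error $e_t=\big|\tau^{-K}\|\Phi\|_t-\sqrt{p_t}\big|$ satisfies $\mathbb Ee_t\le2\eta$.*

*Proof.* Expand the exponentials:
$$\Phi=\sum_{\nu\in\mathbb N^J}\frac{(i\tau)^{|\nu|}}{\nu!}\phi_\nu .$$
Here $\phi_\nu$ has $A_j^{\nu_j}$ in place of $e^{i\tau A_j}$, so $\|\phi_\nu\|\le1$. Let $1_t$ be the indicator vector of the probes of $t$, and note that $\tau J\le1$. We separate three kinds of terms.

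*Terms with $|\nu|>K$.* By Lemma A.2 with $r=0$, their total expected seminorm is at most
$$\sum_{i>K}(\tau J)^i/i!\le(\tau J)^{K+1}=\eta\tau^K.$$

*Terms with $|\nu|\le K$ and $\nu\ne1_t$.* Some $j\in t$ has $\nu_j=0$. By (7), the probes occurring in $\nu$ touch at most $K(m/(4K)+1)\le m/2$ qubits of $F_j$. The other qubits of $F_j$ undergo only single-qubit gates, so they factor out. By Lemma A.2, these terms have total expected seminorm at most
$$e^{\tau J}(8/9)^{m/4}\le3(8/9)^{m/4}.$$

*The term $\nu=1_t$.* This vector factors over the $K$ banks assigned to $t$ and the remaining qubits. The last factor has squared norm $p_t$. Therefore
$$\|\phi_{1_t}\|_t^2=p_t\prod_{j\in t}\xi_j,$$
where $\xi_j$ is $2^m$ times the probability of reading all zeros on $F_j$ after $W$.

Just before $B_j$, its bank is in a product state $(\alpha|0\rangle+\beta|1\rangle)\otimes v$. It becomes $\alpha|1\rangle Q_jv+\beta|0\rangle Q_j^\dagger v$, and only single-qubit gates follow. Both $Q_jv$ and $Q_j^\dagger v$ are uniform unit vectors in dimension $2^{2m}$. By (5), $\xi_j$ is a convex combination of two variables with mean $1$ and variance at most $2^{-m}$.

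The $\xi_j$ are independent and nonnegative, so telescoping gives $\mathbb E|\prod_j\xi_j-1|\le K2^{-m/2}$. Since $|\sqrt{p_t\xi}-\sqrt{p_t}|\le|\xi-1|$ for $\xi\ge0$, the same bound holds for $\mathbb E\big|\|\phi_{1_t}\|_t-\sqrt{p_t}\big|$.

The triangle inequality and (6) now give the claim. ∎

By Markov's inequality, with probability at least $1-\delta/2$ we have $\sum_te_t\le4\eta J/\delta=\delta/(6J)$. On this event,
$$\Big|\tau^{-2K}\sum_tc_t\|\Phi\|_t^2-f(x)\Big|\le3\sum_te_t\le\delta/2.\tag{8}$$

### A.4 Readout on One Qubit

Put
$$\Omega=J^{-1}2^{-Km}\sum_tc_t\omega_t,\qquad\lambda=J^{-1}2^{-Km}\tau^{2K}.$$
Then (8) says that $\langle\Omega\rangle$ in the state $W\Phi$ is within $\lambda\delta/2$ of $\lambda f(x)$. It remains to replace $\Omega$ by a balanced reflection without using a clean ancilla.

Write $\Omega=\sum_u\Omega_u|u\rangle\langle u|$ in the computational basis of the banks. Lemma A.1 gives $|\Omega_u|\le1$ and $\sum_u\Omega_u=0$. Reserve $r$ further qubits. Round each number $2^{r-1}(1+\Omega_u)$ up or down to an integer $n_u$, preserving their integer sum. Let $\Lambda_u$ be a projector of rank $n_u$ on the $r$ qubits, and let $Q$ be an independent Haar unitary on them. Then
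$$O=\sum_u|u\rangle\langle u|\otimes Q^\dagger(2\Lambda_u-I)Q$$
is a balanced reflection.

For any state, condition on $u$ and decompose the state of the $r$ qubits into pure states. By (5),
$$\mathbb E_Q|\langle O\rangle-\langle\Omega\rangle|\le2^{-r/2}+2^{1-r}\le3\cdot2^{-r/2}.$$
Choose the least $r$ for which this is at most $\lambda\delta^2/4$. Then $|\langle O\rangle-\langle\Omega\rangle|\le\lambda\delta/2$ with probability at least $1-\delta/2$.

Together with (8), this proves the first claim of Theorem 3.1. Both $\ln(1/\lambda)$ and the number $2K(8Km+m+1)+r$ of reserved qubits are $O_k(\ln(2M/\delta))$.

By Fubini's theorem, some fixed $\theta$ has failure probability at most $\delta$ over $x$. Outside that failure event, $yf>2\delta$ implies $yz>\lambda\delta$. Hoeffding's inequality for the shots gives (2). ∎

## B Proof of Dependence on the Number of Qubits

### B.1 A Haar-Random Layer

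Let $w$ be the density of $\mathcal N(0,\sigma^2)$ modulo $2\pi$, relative to the uniform probability measure. Put $\kappa=\min w>0$. Shifting the mean or increasing the variance preserves the lower bound $\kappa$.

In Euler angles, Haar measure on rotations has density $\pi\sin x_2\,\mathbf 1_{[0,\pi]}(x_2)\le\pi$ relative to uniform angles. Each encoding gate can therefore be sampled as a mixture that is Haar with probability $\kappa_0=\kappa^3/\pi$.

With probability $1-\rho_L$, some layer uses the Haar component on all qubits. Condition on $y$, on the mixture choices, and on all layers except the first such layer. Then
$$z=\operatorname{Tr}[O\,W\rho W^\dagger]\tag{9}$$
for a fixed state $\rho$ and a fixed balanced reflection $O$.

**Proof of part 1.** Replace $W$ by $PW$, where $P$ ranges over the $4^N$ Pauli strings. The resulting values of (9) sum to $2^N\operatorname{Tr}O=0$, so at least one has $yz\le0$. Each $PW$ has the law of $W$, so $\Pr[yz\le0]\ge4^{-N}$. On this event the vote errs with probability at least $1/2$. ∎

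### B.2 One and Two Qubits

**Lemma B.1.** *For $N\le2$, every balanced reflection anticommutes with some product of single-qubit unitaries.*

*Proof.* For $N=1$, take a Pauli operator along a perpendicular axis. For $N=2$, write
$$O=u\cdot\vec s_1+v\cdot\vec s_2+\sum_{a,b}T_{ab}\,a\otimes b .$$
Comparing Pauli coefficients in $O^2=I$ gives
$$Tv=0,\qquad T^\top u=0,\qquad\operatorname{cof}T=uv^\top .$$
Hence $(\det T)I=T^\top\operatorname{cof}T=0$. So $T$ has unit left and right null vectors of which $u$ and $v$, respectively, are multiples. Rotate these vectors to the $Z$ axes. Then diagonalize the remaining $2\times2$ block of $T$ by rotations about those axes. Now $O$ is a combination of $Z\otimes I$, $I\otimes Z$, $X\otimes X$ and $Y\otimes Y$. All four anticommute with $X\otimes Y$. ∎

**Proof of part 2.** By Lemma B.1 and Haar invariance, (9) has a symmetric distribution. The conditional error is then exactly $1/2$ for every $S$. The remaining event has probability $\rho_L$. ∎

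### B.3 Three Qubits

**Proof of part 3.** It suffices to treat $N=3$, since further qubits can be ignored. Take $O$ from Sec. 4.1 and define
$$b(\psi)=\mathbb E_W\operatorname{sign}\langle\psi|W^\dagger OW|\psi\rangle .$$
Ties have probability zero at the states in (3) and (4), so $b$ is continuous there. Its two values differ, so $b$ is not almost everywhere constant.

Let $\mu_\pm$ be the laws of $R_1|000\rangle$ in the two classes. Choose $U_1=U$ and identity intermediate gates, and finish by applying $W$ and measuring $\pm O$. Layers $2,\dots,L$ are absorbed into $W$, so
$$\mathbb E_W\mathrm{Err}_\infty=\tfrac12\mp\tfrac14\int b(U\psi)\,d(\mu_+-\mu_-)(\psi).$$
This does not depend on $L$. It is enough to find $U$ for which the integral is nonzero, and then fix a suitable sign and $W$. Suppose instead that the integral vanishes for every $U$.

The square-integrable functions on pure states decompose into pairwise inequivalent irreducible spaces $H(j,j)$, $j\ge0$. The space $H(j,j)$ contains $(\langle u|\psi\rangle\langle\psi|v\rangle)^j$ whenever $u\perp v$ (Rudin, 1980, Ch. 12). The function $b$ has a nonzero component for some $j\ge1$. This component is an integral of translates of $b$, and its own translates span $H(j,j)$. Hence $\mu_+-\mu_-$ annihilates $H(j,j)$.

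Given $y$, the three Bloch vectors are independent copies of
$$n=(\sin x_2\cos x_3,\ \sin x_2\sin x_3,\ \cos x_2).$$
Take $u=u_0^{\otimes3}$ and $v=v_0^{\otimes3}$ with $u_0\perp v_0$. Up to scale, $\zeta=\langle u_0|\vec s\,|v_0\rangle$ ranges over the irreducible cone $\{\zeta\in\mathbb C^3:\zeta\cdot\zeta=0\}$. Writing $P_y(\zeta)=\mathbb E_y(\zeta\cdot n)^j$, we obtain $P_+^3=P_-^3$ on this cone.

Thus $P_+$ is a fixed cube root of unity times $P_-$. Since $P_y(\bar\zeta)=\overline{P_y(\zeta)}$, it follows that $P_+=P_-$. The functions $(\zeta\cdot n)^j$ span the spherical harmonics of degree $j$, so all these harmonics have equal means in the two classes.

Two of them have means
$$\mathbb E_y(n_1+in_2)^j=y^j\alpha\,e^{iyj\gamma},\qquad\mathbb E_y[(n_1+in_2)^{j-1}n_3]=y^{j-1}\alpha'e^{iy(j-1)\gamma}.$$
Here $\alpha$ and $\alpha'$ are positive multiples of $\mathbb E\sin^jt$ and $\mathbb E[\sin^{j-1}t\cos t]$, with $t\sim\mathcal N(\gamma,\sigma^2)$.

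Both expectations are positive. This is clear for $\sin^jt$ with $j$ even. In each other case, the integrand is positive almost everywhere on one of the intervals $(0,\pi)$, $(0,\pi/2)$ or $(-\pi/2,\pi/2)$, and is odd about both endpoints. View $t$ as the endpoint of a Brownian motion started at $\gamma$. By reflection, paths that leave the interval contribute zero, and the other paths contribute a positive amount.

Equality of the means now forces $e^{2ij\gamma}=(-1)^j$ and $e^{2i(j-1)\gamma}=(-1)^{j-1}$. Hence $e^{2i\gamma}=-1$, contradicting $0<\gamma\le\pi/4$. ∎

## C Proof of Dependence on the Number of Shots

### C.1 Reduction to Nearly Uniform Angles

With $w$ and $\kappa$ as in App. B.1, define
$$\varphi(t)=\frac{w(t-\gamma)-w(t+\gamma)}{2\kappa},\qquad\eta=\gamma\|w'\|_\infty/\kappa .$$
Then $\varphi$ has mean zero and $\|\varphi\|_\infty\le\eta$. We may assume $\eta\le1/2$, since otherwise Theorem 3.3 is trivial for large $C$.

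The density $w(t-y\gamma)$ equals $\kappa(1+y\varphi)$ plus a nonnegative function independent of $y$. So each angle is *active* with probability $\kappa$, independently of $y$, and then has density $1+y\varphi$. Inactive angles are independent of $y$.

Condition on the active set and on the inactive angles. Moving all fixed gates to the end writes the circuit as a fixed unitary times $\prod_je^{-it_ja_j/2}$. Here the $t_j$ are the active angles and the $a_j$ are Hermitian unitaries. Each factor defines a circle action on pure states. Let $\mathcal E_j$ denote averaging over that action.

Replace the initial state by a uniform point of the cap $|\langle0^N|\psi\rangle|^2\ge1-\gamma^2/S$. This changes the $S$-copy output by at most $\gamma$ in trace distance. The cap has invariant measure $(\gamma^2/S)^{2^N-1}$. The initial density $p_0$, relative to that measure, therefore satisfies
$$H:=\mathrm{KL}(p_0\|1)\le2^N\ln(S/\gamma^2).$$

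### C.2 The Entropy Budget

Fix $y$, and let $p_j$ be the density after $j$ active rotations. Let $q_j$ be the corresponding density when the angles are uniform. Then $q_0=p_0$, $q_j=\mathcal E_jq_{j-1}$ and $\mathcal E_jp_j=\mathcal E_jp_{j-1}$. Define
$$\alpha_j=\mathrm{KL}(p_{j-1}\|\mathcal E_jp_{j-1}),\qquad\beta_j=\mathrm{KL}(p_j\|\mathcal E_jp_j).$$

On an orbit of the $j$-th action, let $u$ be the conditional density before the rotation. Afterwards it is $u'=1+y\varphi*(u-1)$. Using $\mathrm{KL}\le\chi^2$ and Pinsker's inequality,
$$\mathrm{KL}(u'\|1)\le\eta^2\|u-1\|_1^2\le2\eta^2\,\mathrm{KL}(u\|1).$$
Averaging over orbits gives $\beta_j\le2\eta^2\alpha_j\le\alpha_j/2$.

For every density $q$ invariant under this action, the chain rule reads
$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|\mathcal E_jp)+\mathrm{KL}(\mathcal E_jp\|q).$$
Taking $q=1$ gives
$$\mathrm{KL}(p_{j-1}\|1)-\mathrm{KL}(p_j\|1)=\alpha_j-\beta_j\ge\alpha_j/2 .$$
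Hence $\sum_j\alpha_j\le2H$ and $\sum_j\beta_j\le4\eta^2H$. Taking $q=q_j$ and applying data processing gives
$$\mathrm{KL}(p_j\|q_j)\le\beta_j+\mathrm{KL}(p_{j-1}\|q_{j-1}).$$

The final divergence is thus at most $4\eta^2H$. By Pinsker's inequality, each class is within total variation $\eta\sqrt{2H}$ of a law that does not depend on $y$. Restoring the initial state, every decision rule has error at least $\frac12-\gamma-\eta\sqrt{2H}$. Averaging over the conditioning proves Theorem 3.3. ∎

## D Proof of Bounds on the Required Width

**Upper bound.** For the Gaussian task,
$$\mathbb E[G^{XZ}\mid y]=y\Delta,\qquad\Delta=\tfrac12e^{-\sigma^2}\sin2\gamma=\Theta(\gamma).$$
Let $f$ average this entry over $M=\lceil8\Delta^{-2}\ln(3/\epsilon)\rceil$ gates outside the first layer. The assumption on $L$ provides enough gates. Hoeffding's inequality gives $\Pr[yf\le\Delta/2]\le\epsilon/3$.

Apply Theorem 3.1 with $k=1$ and $\delta=\min(\Delta/4,\epsilon/3)$. It needs $N=O(\log\frac1{\gamma\epsilon})$ and gives $\lambda\ge(\gamma\epsilon)^{O(1)}$. For $S\ge(\gamma\epsilon)^{-C}$ with $C$ large enough, each term of (2) is at most $\epsilon/3$.

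**Lower bound.** Suppose $\mathrm{Err}_S\le\epsilon\le1/4$. Since $1-\rho_L\ge\kappa_0^N$, part 1 of Theorem 3.2 gives
$$(4/\kappa_0)^N\ge1/(2\epsilon).$$
Since $\ln(2S/\gamma)=O(1/(\gamma\epsilon))$, Theorem 3.3 gives
$$2^N=\Omega(\epsilon/\gamma).$$
Multiplying the second bound by the square of the first yields $(32/\kappa_0^2)^N=\Omega(1/(\gamma\epsilon))$. As $N\ge1$, this implies $N=\Omega(\log\frac1{\gamma\epsilon})$. ∎
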